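# A Short Proof of the Regret Bound for Persistent Surveillance with Time-varying Statistics

Claude

*Autonomous unpublished manuscript*

***Abstract*—Baykal, Rosman, Claici, and Rus gave an algorithm for monitoring Poisson events with unknown, drifting rates, and bounded its expected regret by $O(V_T^{1/3}(Tn\lambda_{\max})^{2/3})$. We give a short, self-contained proof of this bound for the same algorithm. A single random variable accounts for both noise and drift. One deterministic inequality bounds the quality of every surviving station in terms of this variable, and one exponential moment bounds its mean. The constants are explicit, and the bound holds even against an observer who is always at the currently best station.**

## I. Introduction

A robot moves among $n$ stations and counts the events that occur at the station where it is waiting. The event rates are unknown and change over time, and nothing is seen during travel. Baykal et al. [1] proposed restarting an elimination procedure at regular intervals. Their main theorem says that the resulting regret is sublinear whenever the total variation of the rates is sublinear.

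Their proof singles out a class of clearly suboptimal stations and assigns a critical stage to each. It then estimates separately the probability that such a station survives and the probability that it removes the best one. The concentration inequality and the per-epoch bound on observation regret (Lemmas 1 and 4 of [1]) are stated without proof, the latter with a pointer to the techniques of [2].

We instead ask by how much the rate estimates exceed a fixed fraction of the algorithm's tolerance. Call the largest excess $W$. On every sample path, a station still in use at tolerance $\delta$ is within $7\delta+16W$ of the best. What remains is to bound $\mathbb E W$ and sum a geometric series.

This note provides:

1) A complete proof of Theorem 1 of [1], with no classification of stations, no split into good and bad events, and no induction over eliminations.
2) An explicit bound, valid for every epoch length, against a stronger benchmark than that of [1].

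## II. Related Work

The algorithm and the theorem are those of [1], and our comparison is with the proof given there. The problem is also treated in Baykal's thesis [3], whose text we have not consulted. The elimination schedule comes from the Improved UCB algorithm of Auer and Ortner [2].

Restarting in epochs and summing against a variation budget is due to Besbes, Gur, and Zeevi [4], and our last step is theirs. Wei and Srivastava [5] analyze a different restarted algorithm, without travel costs, by comparing the rates with their values at one instant of each epoch. We use the same comparison.

Because the sets of surviving arms are nested, a late mistake in elimination is cheap. Perchet and Rigollet [6] exploit this for stationary bandits. The shortest such analysis we know, and the closest to ours, is that of Wang [7] for stationary linear bandits. It shows by induction that successful phases retain the optimum, splits the run at the first failed phase, and sums the costs geometrically.

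We also rely on nestedness and a geometric sum, but we do not need the induction or the split. Carrying that argument over to drifting rates would also call for a cutoff at the stage where the tolerance falls to the size of the drift. Here the drift is simply part of $W$.

The idea of measuring the failure of confidence bounds by a random amount comes from the analysis of the MOSS algorithm [8] presented in [9, Ch. 9]. The exponential moment computation is the usual Chernoff argument. No result of these works is assumed below.

## III. Problem Definition

Events at the stations $i\in[n]$ follow independent Poisson processes with deterministic rates $\lambda_i(t)\ge 0$. The horizon $T$ and a budget $V_T>0$ are known, and

$$\sum_{j}\max_{i\in[n]}|\lambda_i(p_{j+1})-\lambda_i(p_j)|\le V_T \tag{1}$$

for every finite increasing sequence $(p_j)$ in $[0,T]$. A trip between two stations takes at most $T_{\rm travel}$.

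If a policy $\pi$ sees $N(\pi,T)$ events, its regret is

$$R(\pi,T)=\max_i\int_0^T\lambda_i(t)\,dt-N(\pi,T).$$

The policy is *long-run average optimal* if $\limsup_{T\to\infty}\mathbb E R(\pi,T)/T\le0$.

Let $r(t)=\lambda_i(t)$ while the robot observes station $i$, and let $r(t)=0$ while it travels. Define the *loss*

$$L=\int_0^T\Big(\max_i\lambda_i(t)-r(t)\Big)\,dt. \tag{2}$$

The position and length of each observation window are determined when it opens. Given the past, its count is therefore Poisson with mean equal to the integral of $r$ over the window. Hence $\mathbb E N(\pi,T)=\mathbb E\int_0^T r(t)\,dt$, and so $\mathbb ER(\pi,T)\le\mathbb EL$. We will bound $\mathbb EL$.

## IV. Methods

Write $\lambda=\lambda_{\max}$ for the known upper bound on the rates. For an epoch length $\tau>0$ and $m=0,1,\dots$, put

$$\delta_m=2^{-m}\lambda,\qquad u_m=\tau\delta_m^2,\qquad t_m=\frac{8\lambda\log u_m}{3\delta_m^2}.$$

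In the notation of [1], $t_m$ is $T_{\rm obs}$, and both $\tilde\Delta$ and $\xi$ equal $\delta_m$.

**Algorithm 1** (from [1]). Run the following epoch repeatedly until time $T$. An epoch that starts at time $a$ stops at $b=\min(a+\tau,T)$, whichever step it has reached.

1. Set $S=[n]$. Reset each station's event count $N_i$ and observation time $T_i$ to zero.
2. For $m=0,1,\dots$, as long as $u_m>1$:
   - *Stage $m$.* Visit each $i\in S$ with $T_i<t_m$, and observe it until $T_i=t_m$.
   - *Test $m$.* With $\hat\lambda_i=N_i/T_i$, remove from $S$ every $i$ such that $\hat\lambda_i<\max_{j\in S}\hat\lambda_j-2\delta_m$.
3. Until time $b$, observe a station of $S$ with the largest estimate.

This is the policy of [1], written more compactly. The pseudocode there has a separate branch for $|S|=1$, in which the robot remains at the last station, as it does here. It also keeps testing once $u_m\le1$. Those tests use no new data and eventually leave only the largest estimates, which is Step 3.

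Where the pseudocode is silent, we use two conventions. The choice in Step 3 is arbitrary if there is a tie or there are no data. A trip under way at time $b$ is completed, and the next epoch starts on arrival.

## V. Analysis

### A. Preliminaries

**Assumption 1** (Bounded Rates). *For all $i$ and $t$, $\lambda_i(t)\le\lambda$.*

Until Sec. V-C, fix an epoch $[a,b]$ and condition on the history up to time $a$. Put

$$\mu_i=\lambda_i(a),\qquad v=\sup_{t\in[a,b]}\max_i|\lambda_i(t)-\mu_i|.$$

Let $*$ be a station with the largest $\mu_i$, and let $g_i=\mu_*-\mu_i$.

Let $M$ be the first index with $u_M<4$, so that $\delta_M<2/\sqrt\tau$. Since $(\log u)/u$ is decreasing for $u\ge4$, we have $0<t_0<\dots<t_{M-1}$. Thus every station taking part in a test $m<M$ has $T_i=t_m$ exactly.

Read backwards, the numbers $u_{M-1},\dots,u_0$ are at least $4,4^2,\dots$. Therefore

$$\sum_{m<M}\delta_mu_m^{-3/5}=\frac1{\sqrt\tau}\sum_{m<M}u_m^{-1/10}\le\frac1{\sqrt\tau}\sum_{k\ge1}4^{-k/10}\le\frac7{\sqrt\tau}. \tag{3}$$

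Define $W$ as the least nonnegative number such that

$$|\hat\lambda_i-\mu_i|\le\tfrac34\delta_m+W \tag{4}$$

at every test $m<M$ performed in the epoch, for every station $i$ taking part in it.

**Lemma 1** (Expected Excess). $\mathbb EW\le v+14n/\sqrt\tau$.

*Proof.* Fix $m<M$, a station $i$, and a sign $\sigma=\pm1$. Let $\theta=\sigma\delta_m/(2\lambda)$. Since $|\theta|\le\frac12$, we have $e^\theta-1-\theta\le\frac{\theta^2}2\sum_{k\ge0}6^{-k}=\frac35\theta^2$.

Consider a window of length $\ell$ at station $i$. Given the past, its count $Y$ is Poisson with a mean $\Lambda$ satisfying $\Lambda\le\lambda\ell$ and $|\Lambda-\mu_i\ell|\le v\ell$. So

$$\log\mathbb E\big[e^{\theta(Y-\mu_i\ell)}\mid\text{past}\big]=\theta(\Lambda-\mu_i\ell)+\Lambda(e^\theta-1-\theta)\le|\theta|\ell\big(v+\tfrac3{10}\delta_m\big).$$

It follows that

$$\exp\Big(\theta(N_i-\mu_iT_i)-|\theta|T_i\big(v+\tfrac3{10}\delta_m\big)\Big)$$

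is a supermartingale from window to window, starting at $1$. Let $X_{m,i,\sigma}$ be its value at test $m$, or at time $b$ if that test is not reached. At most $n(m+1)$ windows are involved, so $\mathbb EX_{m,i,\sigma}\le1$.

Suppose that $i$ takes part in test $m$, and put

$$y=\sigma(\hat\lambda_i-\mu_i)-v-\tfrac34\delta_m,\qquad s=|\theta|t_m=\frac{4\log u_m}{3\delta_m}\ge\frac1{\delta_m}.$$

As $T_i=t_m$, we have $X_{m,i,\sigma}=e^{s(y+9\delta_m/20)}=u_m^{3/5}e^{sy}$. Hence

$$y\le e^{sy}/s\le\delta_mu_m^{-3/5}X_{m,i,\sigma}.$$

By the definition of $W$, this gives

$$W\le v+\sum_{m<M}\sum_{i,\sigma}\delta_mu_m^{-3/5}X_{m,i,\sigma}.$$

Take expectations and apply (3). □

### B. Regret over an epoch

**Lemma 2** (Gap of a Survivor). *Let $0\le m\le M$. If station $i$ has passed tests $0,\dots,m-1$, then $g_i\le7\delta_m+16W$.*

*Proof.* For $m=0$ we have $g_i\le\lambda=\delta_0$. Otherwise, let $k$ be the last of these tests in which $*$ took part. Station $i$ passed test $k$, so $\hat\lambda_*-\hat\lambda_i\le2\delta_k$ at that test. By (4),

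$$g_i\le\tfrac72\delta_k+2W.$$

If $k=m-1$, the right side is $7\delta_m+2W$. If $k<m-1$, then $*$ was removed at test $k$. By (4) and $\mu_j\le\mu_*$, some station $j$ then satisfied

$$2\delta_k<\hat\lambda_j-\hat\lambda_*\le\tfrac32\delta_k+2W.$$

So $\delta_k<4W$, and $g_i\le16W$. □

**Lemma 3** (Epoch Loss). *Suppose $\lambda\sqrt\tau>1$. The expected loss from the observations and trips begun in the epoch is at most $18v\tau+Cn\lambda\sqrt\tau$, where*

$$C=240(1+1/\lambda)+2\lambda T_{\rm travel}.$$

*Proof.* While the robot observes station $i$, the integrand in (2) is at most $g_i+2v$. Stage $m<M$ contains at most $nt_m$ observation time. All other observation takes place at stations that have passed tests $0,\dots,M-1$. By Lemma 2, the loss from observing is therefore at most

$$7n\sum_{m<M}\delta_mt_m+\tau\,(7\delta_M+16W+2v).$$

The inequality $\log u\le u^{2/5}$ gives $t_m\le\frac83\lambda\tau u_m^{-3/5}$. So by (3), the first term is at most $131\,n\lambda\sqrt\tau$. By Lemma 1 and $\delta_M<2/\sqrt\tau$, the second has expectation at most $18v\tau+238\,n\sqrt\tau$.

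Stage $m$ is run only if $m+1\le2^m<\lambda\sqrt\tau$, so there are at most $\lambda\sqrt\tau$ stages. Including Step 3, there are at most $n\lambda\sqrt\tau+1\le2n\lambda\sqrt\tau$ trips, and each loses at most $\lambda T_{\rm travel}$. Adding the three contributions proves the lemma. □

### C. Total Regret

**Theorem 1** (Long-run Average Optimality). *For every $\tau>0$, Algorithm 1 satisfies*

$$\mathbb ER(\pi,T)\le\mathbb EL\le18V_T\tau+\lceil T/\tau\rceil\,Cn\lambda\sqrt\tau. \tag{5}$$

*For $\tau=(n\lambda T/V_T)^{2/3}$, this gives*

$$\mathbb ER(\pi,T)\le\big(18+C(1+\tau/T)\big)\,V_T^{1/3}(Tn\lambda)^{2/3}. \tag{6}$$

*In particular, in the setting of [1], where $\lambda=\lambda_{\max}$ is a constant, $n\lambda_{\max}T_{\rm travel}=O(1)$, and $\tau=O(T)$,*

$$\mathbb ER(\pi,T)=O\big(V_T^{1/3}(Tn\lambda_{\max})^{2/3}\big).$$

*If also $n$ is fixed and $V_T=o(T)$, the policy is long-run average optimal.*

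*Proof.* If $\lambda\sqrt\tau\le1$, then $L\le\lambda T\le\lceil T/\tau\rceil\sqrt\tau$, which implies (5).

Otherwise, apply Lemma 3 to each epoch $[a_j,b_j]$, with its own drift $v_j$. There are at most $\lceil T/\tau\rceil$ epochs. For any choice of times $s_j\in[a_j,b_j]$, condition (1) applies to $a_1\le s_1\le a_2\le s_2\le\cdots$. Hence $\sum_jv_j\le V_T$ on every sample path, and summing over epochs gives (5).

For the stated $\tau$, both $V_T\tau$ and $n\lambda T/\sqrt\tau$ equal $V_T^{1/3}(Tn\lambda)^{2/3}$. Since $\lceil T/\tau\rceil\le(1+\tau/T)\,T/\tau$, we obtain (6). In the setting of [1], the prefactor in (6) is $O(1)$. For fixed $n$, the regret per unit time is then $O((V_T/T)^{1/3})$. □

**Remark** (The implicit conditions). The proof in [1] uses $\tau=O(T)$ when it replaces $T/\tau+1$ by $O(T/\tau)$. This condition holds whenever $V_T\ge n\lambda/\sqrt T$. The constant $C$ is bounded uniformly as long as $\lambda$ is bounded away from zero and $\lambda T_{\rm travel}=O(1)$. Neither the condition on $\tau$ nor the lower bound on $\lambda$ can simply be dropped, for any policy.

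To see this, take $T\ge1/\lambda$ and two stations with constant rates $(\lambda,\lambda/2)$ or $(\lambda/2,\lambda)$. With probability $e^{-3/2}$, no event occurs in $[0,1/\lambda]$, and on that interval the policy then behaves identically in the two cases. Its expected regret is therefore at least $e^{-3/2}/4$ in one of them. Yet $V_T^{1/3}(Tn\lambda)^{2/3}$ tends to zero if $V_T\to0$ with the other parameters fixed. It also tends to zero if $\lambda=V_T=1/T\to0$, in which case $\tau=o(T)$.

## VI. Conclusion

The regret bound of [1] follows from a pathwise inequality for surviving stations and a bound on the mean of one random variable. The proof never estimates the probability of losing the best station, since that station can be removed only when $W$ is large enough to pay for the loss. The Poisson law is used only through the mean and the exponential moment of the count in a single window.
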